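# The Limits of Single-Scale Interpolation Between Intra-List Distance and Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

Intra-list distance (ILD) and dispersion measure the diversity of a list of $k$ items by its average and its minimum pairwise distance. Ohsaka and Togashi showed that each has a defect. They introduced Gaussian ILD (GILD), which tends to one or the other as its bandwidth varies, and reported an empirical sweet spot in between. We ask how much such an interpolation can guarantee.

We prove lower bounds for *single-scale* objectives, a class defined by a log-concavity condition. It contains GILD at every bandwidth, all Riesz energies, and all power means of order below one. First, we construct a Euclidean input on which one list has optimal dispersion and $(1-O(1/k))$-optimal ILD. On this input, exact or greedy maximization of any single-scale objective gives either arbitrarily poor dispersion or an $O(1/k)$ fraction of the optimal ILD. Second, we determine the asymptotic trade-off for exact maximizers on the unit segment. For $0<a<1$, the largest limiting ILD compatible with dispersion $k^{-1/a-o(1)}$ is exactly $2B(2a,2a)/(aB(a,a)^2)$, where $B$ is the Beta function, and a power mean attains it. Third, consider GILD on any convex body, with a bandwidth of the proposed order $1/\sqrt{\log k}$ held fixed during the run. As $k\to\infty$, its ILD tends to that of a random list and its approximation factor for dispersion tends to zero.

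## 1 Introduction

A diversified recommender needs an objective that says which lists are diverse. Given distances between items, two standard choices are the *intra-list distance (ILD)* [20, 21], which averages the pairwise distances, and *dispersion* [19], which takes their minimum.

Ohsaka and Togashi [15] showed that the two can disagree sharply. Maximizing ILD can produce duplicates, and maximizing dispersion can miss most of the distant pairs. They introduced *Gaussian ILD (GILD)*, which approaches ILD as its bandwidth $\sigma$ grows and approaches dispersion as $\sigma$ shrinks. In their experiments, an intermediate bandwidth partly avoids both defects. Power means of the distances, including Riesz energies, connect the same two endpoints [7].

Convergence at the endpoints says little about the objectives in between. This leaves two questions. If some list is good for both ILD and dispersion, does some choice of the parameter find such a list? If the Gaussian kernel does not, can another kernel do better?

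### 1.1 Our Contributions

We study objectives that average $\varphi(d(i,j))$ over pairs, where $\varphi$ is increasing. We call $\varphi$ *single-scale* if $-\varphi''(t)$ is positive and log-concave in $\log t$, and $\varphi'$ vanishes at infinity (Section 3). Our lower bounds for this class allow the shape and the bandwidth of $\varphi$ to be chosen with knowledge of $k$ and the input.

**1. Tuning can miss a nearly perfect list** (Theorem 4.1). On a Euclidean input with $2k-1$ items, one list has optimal dispersion and at least $1-7/k$ times the optimal ILD. Every single-scale objective, maximized exactly or greedily, gets at most $\epsilon$ times the optimal dispersion or at most $14/k$ times the optimal ILD. Here $\epsilon>0$ is prescribed in advance.

**2. The exact trade-off on a segment** (Theorem 4.3). This is our main result. On $[0,1]$, equally spaced and random lists have ILD about $1/3$, and the optimum is about $1/2$. Every value in between is reached by a list with dispersion $\Omega(1/k)$. For exact maximizers of single-scale objectives, however, any constant gain over $1/3$ costs a polynomial factor in dispersion. We find the optimal exponent for every gain and show that power means attain it.

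**3. GILD can have both defects at once** (Section 5). On the segment, an exact GILD maximizer with a constant gain over $1/3$ contains $\Omega(k)$ copies of one item. On any convex body, take a bandwidth of order $1/\sqrt{\log k}$, which is the order of the adjusted median of [15], and hold it fixed during the run. As $k\to\infty$, exact and greedy maximization give the ILD of a random list and a vanishing fraction of the optimal dispersion.

Some restriction on $\varphi$ is necessary. An objective with two scales attains the best trade-off available to any list on the segment (Claim 4.2).

## 2 Related Work

*Comparing diversity objectives.* The greedy heuristic is a $\frac12$-approximation for dispersion [19] and for ILD [3]. The closest work to ours is [15], which bounds how well each of the two approximates the other. Its results on GILD are the two limits and experiments. Axiomatic studies [1, 9, 14] ask which properties a diversity measure can have, whereas we bound the quality of the lists that maximize it.

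Emmerich and Atta [6] prove separation bounds for Riesz-optimal subsets. They use a remote close pair to show that planar inverse-square energy can lose a factor $\sqrt{\log k}$ in separation. The input of Theorem 4.1 also contains such a pair, together with simplex clusters like those of [15, Claim 4.3].

*Repelling particles.* The limiting distribution of power-mean maximizers on a segment goes back to Pólya and Szegő [16]; see also [4]. Boundary behavior has been analyzed for given kernels and their rescalings [8, 10, 12]. Emmerich [5] studies coinciding points for exponential kernels on a segment, and Li et al. [13] observe collapsing samples under a median bandwidth. We are not aware of an earlier result that optimizes the trade-off between mean distance and separation over a class of kernels, each of which may depend on $k$.

*Techniques.* Our comparison argument is a discrete adaptation of the sliding method [2] and of antisymmetric maximum principles [11]. The greedy energy estimate used for Theorem 5.2 is standard in kernel herding; see Pronzato [18]. We prove the versions that we need.

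## 3 Preliminaries

*Notations.* All distances are Euclidean. For a list $S$ of $k\ge2$ items, let

$$
\mathsf{ILD}(S)\triangleq\binom k2^{-1}\sum_{i<j}d(i,j),\qquad \mathsf{disp}(S)\triangleq\min_{i<j}d(i,j).
$$

Their maxima over lists of size $k$ are $\mathrm{OPT}_{\mathsf{ILD}}$ and $\mathrm{OPT}_{\mathsf{disp}}$. On a finite input, a list is a subset. On a segment or a convex body, a list is a multiset of points, which models a dense catalog.

*Interpolating objectives.* A *profile* is a continuously differentiable function $\varphi:(0,\infty)\to\mathbb R$ with $\varphi'>0$. We put $\varphi(0)\triangleq\varphi(0+)\in[-\infty,\infty)$. Its objective is the average of $\varphi(d(i,j))$ over all pairs. The profile of $\mathsf{GILD}_\sigma$ is $\sqrt{2-2\exp(-t^2/2\sigma^2)}$. The *power profile* of order $p$ is $t^p/p$, read as $\log t$ for $p=0$. Maximizing its objective maximizes the $p$-th power mean of the distances, and for $p<0$ minimizes a Riesz energy. Logarithms are natural.

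**Definition 3.1.** A profile $\varphi$ is *single-scale* if it is twice continuously differentiable, $\varphi''<0$, $\varphi'(t)\to0$ as $t\to\infty$, and $u\mapsto\log(-\varphi''(e^u))$ is concave. It is *unimodal* if $t\varphi'(t)$ is quasi-concave; i.e., its minimum over any closed interval is attained at an endpoint.

A single-scale profile satisfies

$$
\varphi(t)-\varphi(s)=\int_0^\infty\bigl(\min\{t,r\}-\min\{s,r\}\bigr)\,(-\varphi''(r))\,dr .
$$

Its objective is thus a mixture of ILDs with distances capped at $r$. The definition asks that the mixing weight be log-concave in $\log r$. This weight may be narrow or spread over many orders of magnitude.

**Claim 3.2.** *The GILD profiles, the power profiles with $p<1$, and the profiles $-e^{-t/\sigma}$ are single-scale. Every single-scale profile is unimodal.*

The proof is in Appendix A. The larger unimodal class also contains ILD itself and the negated Gaussian similarity $-e^{-t^2/2\sigma^2}$.

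*Greedy heuristic.* The greedy heuristic starts from any item. It then repeatedly adds an item $i$ that maximizes $\sum_{j\in S}\varphi(d(i,j))$, breaking ties arbitrarily.

The *adaptive heuristic* of [15] starts from a farthest pair and scores a candidate $i$ by $\mathsf{GILD}_\sigma(S\cup\{i\})-\mathsf{GILD}_\sigma(S)$. Here $\sigma$ is the *adjusted median*: the median distance in $S\cup\{i\}$ divided by $\sqrt{2\log(\binom k2-1)}$. Our result on this heuristic holds whether $k$ in this divisor is the final size or $|S|+1$.

## 4 Theoretical Limits of Interpolation

### 4.1 Our Methodology

Following [15], we treat the maximizer of one objective as an approximation algorithm for another. We evaluate the same list against both ILD and dispersion. On some inputs no list is good for both, and no objective can be blamed for that. We therefore proceed in two steps:

1. We fix an input and show that it contains lists that are good for both.
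2. We bound what any profile in the class selects on that input.

### 4.2 Our Results

We begin with the worst case. All proofs are deferred to Appendix A.

**Theorem 4.1.** *For every $k\ge6$ and $\epsilon\in(0,1)$, there is a Euclidean input of $2k-1$ items with the following properties.*

1. *Some list $T$ has $\mathsf{disp}(T)=\mathrm{OPT}_{\mathsf{disp}}$ and $\mathsf{ILD}(T)\ge(1-\frac7k)\,\mathrm{OPT}_{\mathsf{ILD}}$.*
2. *Every list $S$ obtained by exact or greedy maximization for a unimodal profile satisfies*

$$
\frac{\mathsf{disp}(S)}{\mathrm{OPT}_{\mathsf{disp}}}\le\epsilon\qquad\text{or}\qquad\frac{\mathsf{ILD}(S)}{\mathrm{OPT}_{\mathsf{ILD}}}\le\frac{14}{k}.
$$

*The second statement remains true if the greedy heuristic chooses a new unimodal profile at each step. It also holds for the adaptive heuristic.*

***Remark:*** Each list inherits one of the two defects found in [15]. For the greedy heuristic, $14/k$ is tight up to a constant. Indeed, its second item is farthest from its first, which is all that the $1/k$ guarantee of [15, Theorem 4.2] uses.

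This input has a very large ratio between its distances. We now turn to the segment, on which [15, Claim 4.4] exhibits the defect of ILD. Here $\mathrm{OPT}_{\mathsf{disp}}=1/(k-1)$ and $\mathrm{OPT}_{\mathsf{ILD}}=\frac12+O(1/k)$. We first record what arbitrary lists can achieve.

**Claim 4.2.** *Let $\alpha\in(0,1]$ and $h=\alpha/(k-1)$. The largest ILD of a list in $[0,1]$ with dispersion at least $h$ is $\frac12-\frac\alpha6+O(\frac1k)$. Every maximizer of the pairwise average of $t+k^2\min\{t,h\}$ has dispersion at least $h$ and attains this ILD.*

***Remark:*** A constant gain in ILD needs only a constant loss in dispersion. The function that achieves this acts at two scales: the spacing $h$ and the diameter.

A single-scale objective has a unique maximizer on $[0,1]$ (Lemma A.1). To describe its limits, let $U,V$ be independent with distribution $\mathrm{Beta}(a,a)$, and define

$$
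\beta(a)\triangleq\mathbb E|U-V|=\frac{2B(2a,2a)}{a\,B(a,a)^2}.
$$

The function $\beta$ is continuous, with $\beta(0+)=\frac12$, $\beta(\frac12)=4/\pi^2$, and $\beta(1)=\frac13$.

**Theorem 4.3.** *Let $a\in(0,1)$.*

1. *For every $\gamma>0$ there is $C=C(a,\gamma)$ such that, for every $k\ge2$ and every single-scale profile, the exact maximizer $S$ on $[0,1]$ satisfies*

$$
\mathsf{ILD}(S)\ge\beta(a)+\gamma\quad\Longrightarrow\quad\mathsf{disp}(S)\le C\,k^{-1/a}.
$$

2. *For the power profile of order $1-2a$, the exact maximizer satisfies $\mathsf{ILD}(S)\to\beta(a)$ and $\mathsf{disp}(S)=\Theta(k^{-1/a})$ as $k\to\infty$.*

***Remark:*** Apply the first statement with $a'<a$ and let $a'\to a$. This shows that $\beta(a)$ is exactly the largest limiting ILD of single-scale maximizers with dispersion at least $k^{-1/a-o(1)}$. The same argument shows that dispersion within a factor $k^{o(1)}$ of optimal forces ILD at most $\frac13+o(1)$.

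For example, a list with half the optimal dispersion can have limiting ILD $5/12$ by Claim 4.2. Since $5/12>4/\pi^2$, a single-scale maximizer with this ILD has only an $O(1/k)$ fraction of the optimal dispersion.

The proof views items as repelling particles. If the repulsion decays faster than $t^{-2a}$ at macroscopic distances, a maximum principle keeps the particles at least as central as the quantiles of $\mathrm{Beta}(a,a)$. Otherwise, log-concavity makes the repulsion grow no faster than $t^{-2a}$ as $t\to0$. This is too weak to keep the first two particles apart against the pressure of the rest.

### 4.3 Lessons Learned

- **Correct limits do not imply a useful middle.** A family can converge to ILD and to dispersion and still miss, at every parameter, a list that is nearly optimal for both.
- **Kernel design has a ceiling.** On the segment, no single-scale profile improves on the exponent achieved by power means.
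- **A second scale helps.** Rewarding distant pairs and penalizing close pairs by separate terms removes the polynomial loss on the segment.

## 5 Gaussian Intra-List Distance

GILD falls short even of the trade-off in Theorem 4.3, because its profile has a finite slope at zero.

**Theorem 5.1.** *For all $k\ge2$ and $\sigma>0$, the exact maximizer $S$ of $\mathsf{GILD}_\sigma$ on $[0,1]$ contains at least $\min\{\sigma,1\}\,k/8$ copies of each endpoint. Moreover, for every $\gamma>0$ there is $c=c(\gamma)>0$ such that $\mathsf{ILD}(S)\ge\frac13+\gamma$ implies at least $ck$ copies of each endpoint.*

***Remark:*** For $k>8$, avoiding duplicates requires $\sigma\le8/k$. For large $k$, a constant gain in ILD requires $\sigma=\Omega(1)$. The bandwidths with $1/k\ll\sigma\ll1$ achieve neither.

Such a range of bandwidths exists in every dimension, and also for the greedy heuristic.

**Theorem 5.2.** *Fix a compact convex set $K\subset\mathbb R^m$ with nonempty interior. Suppose that $\sigma_k\to0$ and $k\sigma_k^{m+1}/\log k\to\infty$. Let $S_k$ be a list of $k$ points of $K$ obtained by exact or greedy maximization of $\mathsf{GILD}_{\sigma_k}$, with the same bandwidth at every step. Then*

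$$
\mathsf{ILD}(S_k)\to\mathbb E\|U-V\|\qquad\text{and}\qquad\frac{\mathsf{disp}(S_k)}{\mathrm{OPT}_{\mathsf{disp}}}\to0,
$$

*where $U,V$ are independent and uniform on $K$. In contrast, for each fixed $\gamma>0$, some lists have ILD at least $\mathrm{OPT}_{\mathsf{ILD}}-\gamma$ and dispersion $\Omega(\mathrm{OPT}_{\mathsf{disp}})$.*

***Remark:*** The theorem covers the ellipse of [15], taken as a continuous domain. The proof shows that $S_k$ becomes uniformly distributed, so its adjusted median is $\Theta(1/\sqrt{\log k})$, which lies in the stated range. This bandwidth tends to zero very slowly. The theorem therefore does not contradict the gains measured in [15] for $k\le128$.

## 6 Conclusions

We showed that single-scale objectives can miss a list that is nearly optimal for both ILD and dispersion. We also determined the asymptotic trade-off of their exact maximizers on a segment, which power means attain and GILD does not. We have not determined the corresponding trade-off for greedy maximization or in higher dimensions. It also remains open whether Theorem 5.2 holds when the median is re-estimated at every step.

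## A Omitted Proofs in Sections 3 to 5

Throughout, $F\triangleq\varphi'$ and $J\triangleq-\varphi''$. For a single-scale profile, $F(t)=\int_t^\infty J$ is decreasing, and we put $F(0)\triangleq F(0+)\in(0,\infty]$.

**Proof of Claim 3.2.** For a power profile, $J(t)=(1-p)t^{p-2}$. For $-e^{-t/\sigma}$, we have $J(t)=\sigma^{-2}e^{-t/\sigma}$. Both are log-concave in $\log t$. In all three families $F$ vanishes at infinity.

For GILD we may assume $\sigma=1$. Then

$$
F(t)=\frac{t\,e^{-t^2/2}}{\sqrt{2-2e^{-t^2/2}}}. \tag{1}
$$

With $z=t^2/4$, differentiation gives $J(t)=F(t)E(z)/t$, where $E(z)\triangleq3z+z\coth z-1$. We have $E(0)=0$, $E'(0)=3$, and

$$
E''(z)=\frac{2(z\coth z-1)}{\sinh^2z}\in[0,\tfrac23],
$$

since $0\le z\coth z-1\le z^2/3$. Hence $E'\ge3$ and $zE'\ge E\ge3z$, and in particular $J>0$. Now $\frac{d\log J}{d\log t}=-E-1+\frac{2zE'}{E}$. Its derivative in $z$ is

$$
-E'+\frac{2E'}{E}\Bigl(1-\frac{zE'}{E}\Bigr)+\frac{2zE''}{E}\le-3+0+\frac49<0,
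$$

as required.

Finally, tail integrals of log-concave functions are log-concave [17]. For a single-scale profile, $e^uF(e^u)=e^u\int_u^\infty J(e^s)e^s\,ds$ is therefore log-concave, and so quasi-concave. ∎

**Proof of Theorem 4.1.** Let $R\triangleq k^k/\epsilon$ and $D\triangleq kR$. The input has three groups:

| Group $Q$ | Number of items | Distance $r_Q$ within the group |
|---|---|---|
| $X$ | $k-3$ | $R$ |
| $Y$ | $k$ | $1$ |
| $Z$ | $2$ | $\epsilon$ |

Items in different groups are at distance $D$. To realize these distances, take orthonormal vectors indexed by the items and the groups, and map item $i\in Q$ to $\frac{r_Q}{\sqrt2}\mathbf e_i+\sqrt{(D^2-r_Q^2)/2}\,\mathbf e_Q$.

Every list contains two items of $Y$ or both items of $Z$, so $\mathrm{OPT}_{\mathsf{disp}}\le1$. Every list has at least $k-2$ items in $X\cup Y$, and hence at least $(k-2)(k-4)/4$ pairs within a group. Thus

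$$
\mathrm{OPT}_{\mathsf{ILD}}\le D\Bigl(1-\frac{(k-2)(k-4)}{2k(k-1)}\Bigr)+R\le\frac D2\Bigl(1+\frac7k\Bigr).
$$

Let $T$ consist of $\lfloor k/2\rfloor$ items of $X$ and $\lceil k/2\rceil$ items of $Y$. It has dispersion $1$ and ILD at least $D/2$. This proves the first statement.

Fix a unimodal profile and put $w_Q\triangleq\varphi(D)-\varphi(r_Q)>0$. We claim that

$$
2w_Y>\min\{w_Z,\;k\,w_X\}. \tag{2}
$$

Suppose not, and let $W\triangleq\varphi(R)-\varphi(1)\in(0,w_Y)$. Then $\varphi(1)-\varphi(\epsilon)=w_Z-w_Y\ge W$ and $\varphi(D)-\varphi(R)\ge W/k$. The function $g(u)\triangleq\frac{d}{du}\varphi(e^u)$ therefore takes a value at least $W/\log(1/\epsilon)$ on $[\log\epsilon,0]$, and a value at least $W/(k\log k)$ on $[\log R,\log D]$. Both values exceed $W/\log R$. By quasi-concavity, $g>W/\log R$ on $[0,\log R]$. Integrating gives $W>W$, which proves (2).

Consider a partial list of $\ell<k$ items, with $n_Q$ items in group $Q$. Adding an item of $Q$ increases the pairwise sum by $\ell\varphi(D)-n_Qw_Q$. Call $n_Qw_Q$ its cost. If $n_Y\ge2$ and $n_Z\le1$, some available item is strictly cheaper than an item of $Y$:

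- If $X$ is not exhausted, this follows from (2).
- If $X$ is exhausted, then $n_Z=0$, and an item of $Z$ costs nothing.

If $S$ contains both items of $Z$, its dispersion is $\epsilon$. Otherwise $S$ has at most two items of $Y$. Indeed, no greedy step adds a third, whichever unimodal profile that step uses. An exact maximizer with three or more could be improved by replacing one of them. So at most three items of $S$ lie outside $X$, and

$$
\mathsf{ILD}(S)\le R+\frac{3(k-1)D}{\binom k2}=\frac{7D}{k}\le\frac{14}{k}\,\mathrm{OPT}_{\mathsf{ILD}}.
$$

It remains to treat the adaptive heuristic, which starts with items from two different groups. Consider a step in which the median distance in $S\cup\{i\}$ equals $D$ for every candidate $i$. All candidates then share one bandwidth, with $\sqrt{2\log2}\le D/\sigma\le2\sqrt{\log k}$. Hence $\varphi(D)\ge1$ and $\varphi(R)\le R/\sigma<\frac12$, which gives $w_X<w_Y<w_Z<2w_X$.

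Under these inequalities, the third item comes from the missing group, and the next three come from $X$, $Y$, and $Z$. In these four steps, $S\cup\{i\}$ has at most $1$ of $3$, $1$ of $6$, $3$ of $10$, and $4$ of $15$ pairs within a group. The median is thus $D$ at each step, by induction. Both items of $Z$ are selected. ∎

**Proof of Claim 4.2.** Sort the list as $x_1\le\dots\le x_k$, with gaps $g_n\triangleq x_{n+1}-x_n$. The sum of its distances is $\sum_n n(k-n)g_n$. Subject to $g_n\ge h$ and $\sum_n g_n\le1$, this is maximized by giving every gap length $h$ and adding the remaining $1-\alpha$ to a middle gap. The resulting ILD is

$$
\alpha\,\frac{k+1}{3(k-1)}+(1-\alpha)\frac{\lfloor k^2/4\rfloor}{\binom k2}=\frac12-\frac\alpha6+O\Bigl(\frac1k\Bigr).
$$

A maximizer for $t+k^2\min\{t,h\}$ contains both endpoints. If one gap is below $h$, another is above $h$. Transfer a small length $\eta$ from the latter to the former. No capped distance decreases, one increases by $\eta$, and the sum of distances falls by at most $k^2\eta/4$. This is an improvement, so all gaps are at least $h$. On such lists the capped term is constant. ∎

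The proof of Theorem 4.3 uses three lemmas. The first describes the balance of forces at a maximizer.

**Lemma A.1.** *A single-scale objective has a unique maximizer $0=x_1\le\dots\le x_k=1$, and $x_{k+1-i}=1-x_i$. For $1\le n<k$, define*

$$
P_n\triangleq\sum_{i\le n<j}F(x_j-x_i).
$$

*There is a finite $P$ with $P_n\le P$ for all $n$, and $P_n=P$ whenever $x_n<x_{n+1}$. If exactly $r$ points equal $0$, then*

$$
r^2F(x_{r+1})\ge\frac{t^2k^2}{40}F(t)\qquad\text{for all }t\in[4/k,1]. \tag{3}
$$

*Proof.* A maximizer exists by upper semicontinuity, and it contains both endpoints because $\varphi$ is increasing. The objective is strictly concave in the gap vector wherever it is finite. This gives uniqueness, and symmetry follows by reflection.

Transferring length from a positive gap $n$ to any gap $n'$ changes the pairwise sum at the one-sided rate $P_{n'}-P_n$, where $P_n$ is finite. This rate is at most zero, which proves the assertions about $P$.

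By symmetry, $2r\le k$. We have $P=P_r=r\sum_{j>r}F(x_j)$. We also have $P\ge2r\sum_{j>2r}F(x_j)$. This follows from $P\ge P_{2r}$ and the monotonicity of $F$ if $2r<k$, and is trivial if $2r=k$. Subtracting half of this inequality gives

$$
\frac P2\le r\sum_{r<j\le2r}F(x_j)\le r^2F(x_{r+1}).
$$

Finally, $[0,1]$ is covered by at most $2/t$ intervals of length $t$. One of them contains $q\ge tk/2\ge2$ points. Cutting these points in the middle gives $P\ge\lfloor q^2/4\rfloor F(t)\ge q^2F(t)/5\ge t^2k^2F(t)/20$. ∎

Fix $a\in(0,1)$. Let $\rho(u)\triangleq(u(1-u))^{a-1}/B(a,a)$ on $(0,1)$, and let $G:\mathbb R\to[0,1]$ be its distribution function. The density $\rho$ is symmetric about $\frac12$ and strictly increasing in $|u-\frac12|$. The formula for $\beta(a)$ follows by integrating $\mathbb E|U-V|=4\int_0^1(u-\frac12)\rho(u)G(u)\,du$ by parts. The next lemma is a form of the classical equilibrium property of $\rho$ [16].

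**Lemma A.2.** *For $y\in(0,1)$, the function $N_0(t)\triangleq2G(y)-G(y-t)-G(y+t)$ satisfies $\int_0^\infty t^{-1-2a}N_0(t)\,dt=0$.*

*Proof.* Since $N_0(t)=O(t^2)$ near zero, the integral converges absolutely. Integration by parts gives

$$
2a\int_\eta^\infty t^{-1-2a}N_0(t)\,dt=\eta^{-2a}N_0(\eta)+\int_{|u-y|>\eta}\frac{\operatorname{sign}(y-u)}{|y-u|^{2a}}\,\rho(u)\,du .
$$

Substitute $\frac{u}{1-u}=e^s\frac{y}{1-y}$. Then $du=u(1-u)\,ds$ and $(u-y)^2=4y(1-y)\,u(1-u)\sinh^2(s/2)$. The last integrand becomes a constant multiple of the odd function $\operatorname{sign}(s)|\sinh(s/2)|^{-2a}$. The excluded interval becomes $[-s_-,s_+]$, where $s_\pm=\frac{\eta}{y(1-y)}+O(\eta^2)$. Both terms on the right are therefore $O(\eta^{2-2a})$, and they vanish as $\eta\to0$. ∎

The third lemma is the comparison principle. It needs no bound on the profile at distances below $\epsilon$, which makes the theorem uniform over the class.

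**Lemma A.3.** *For every $\gamma>0$ there are $\epsilon\in(0,1]$ and $k_0$, depending only on $a$ and $\gamma$, with the following property. Let $k\ge k_0$, and let $\varphi$ be a single-scale profile for which $v(t)\triangleq t^{1+2a}J(t)$ is nonincreasing on $[\epsilon,\infty)$. Then its maximizer has ILD less than $\beta(a)+\gamma$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples $x=(x_1,\dots,x_k)$ with $k\to\infty$ and $\epsilon\to0$. We omit the sequence index.

*Step 1: Choosing a point.* Let $y_j\in[0,1]$ be the quantile with $G(y_j)=\frac{j-1}{k-1}$. Then $y$ is a symmetric list and $\mathsf{ILD}(y)\to\beta(a)$. Define

$$
M\triangleq\max_{j\le k/2}(y_j-x_j)\ge0,
$$

and let $i$ attain the maximum. The sum of distances in the symmetric list $x$ is $\sum_{j\le k/2}(k+1-2j)(1-2x_j)$, and likewise for $y$. Hence $\mathsf{ILD}(x)\le\mathsf{ILD}(y)+2M$. After passing to a subsequence, $M\to M^*>0$ and $y_i\to y^*\in[M^*,\frac12]$. Put $\delta\triangleq M^*/2$. Eventually $\epsilon<\delta<M\le y_i$, and in particular $i\ge2$.

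Write $z\triangleq x_i=y_i-M\le\frac12-M$. We have $x_{i+1}>z$. If $i+1\le k/2$, this follows from $x_{i+1}\ge y_{i+1}-M$; otherwise it follows from $x_{i+1}\ge\frac12$. By Lemma A.1, the net rightward force on point $i$ satisfies

$$
\Lambda(x)\triangleq\sum_{j<i}F(x_i-x_j)-\sum_{j>i}F(x_j-x_i)=P_{i-1}-P_i\le0. \tag{4}
$$

We will show that it is positive.

*Step 2: Moving symmetric pairs outward.* For each $j\le k/2$ with $j\ne i$, move $x_j$ left to $y_j-M$, and move its mirror image right by the same amount. No point crosses $z$. When this pair is at $w$ and $1-w$, it contributes

$$
\psi(w)=\pm F(|z-w|)-F(1-w-z)
$$

to $\Lambda$, with the plus sign for $j<i$. For either sign and $w\ne z$,

$$
\psi'(w)=J(|z-w|)-J(1-w-z).
$$

Since $w\le\frac12$ and $z\le\frac12-M$, we have $1-w-z\ge\max\{|z-w|,\delta\}$. Also, $J$ is nonincreasing on $[\epsilon,\infty)$. Hence $\psi'(w)\ge0$ if $|z-w|\ge\epsilon$, and $\psi'(w)\ge-J(\delta)$ otherwise. It follows that $\psi(x_j)\ge\psi(y_j-M)-\epsilon J(\delta)$.

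Translate the resulting list by $M$ and call it $\tilde y$. Thus $\tilde y_j=y_j$ in the left half and $\tilde y_j=y_j+2M$ in the right half. For odd $k$, the middle point is at $\frac12+M$. Define

$$
N_k(t)\triangleq\frac1k\Bigl(\#\{j<i:y_i-\tilde y_j\le t\}-\#\{j>i:\tilde y_j-y_i\le t\}\Bigr).
$$

Using $F(s)=\int_s^\infty J$, we obtain

$$
\frac{\Lambda(x)}k\ge\frac{\Lambda(\tilde y)}k-\epsilon J(\delta)=\int_0^\infty J(t)N_k(t)\,dt-\epsilon J(\delta). \tag{5}
$$

*Step 3: Short distances push to the right.* The gaps of $y$ are symmetric and increase toward the middle. Since $i\le k/2$, for $1\le n\le i-1$ we have

$$
y_i-y_{i-n}\le y_{i+n}-y_i\le\tilde y_{i+n}-y_i .
$$

For $n=i-1$ the left side equals $y_i$. So if the $n$-th right neighbor is within distance $t<y_i$, then the $n$-th left neighbor exists and is also within distance $t$. Hence

$$
N_k(t)\ge0\qquad\text{for }0<t\le\delta. \tag{6}
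$$

*Step 4: The limiting force is positive.* The empirical distribution functions of $\tilde y$ converge uniformly to a continuous function $H$. It equals $G(u)$ for $u\le\frac12$, and $G(\max\{\frac12,u-2M^*\})$ for $u\ge\frac12$. Thus $N_k$ converges uniformly to

$$
N(t)\triangleq2G(y^*)-G(y^*-t)-H(y^*+t).
$$

Let $N_0$ be the function of Lemma A.2 at $y^*$. Then $N-N_0=(G-H)(y^*+\cdot)$ is nonnegative, and it is positive on an interval. By that lemma, we can fix $\eta\in(0,\delta)$ such that

$$
A(s)\triangleq\int_\eta^s t^{-1-2a}N(t)\,dt
$$

satisfies $A(\infty)>0$.

Next, $N>0$ on $(0,y^*]$. If $y^*<\frac12$, this holds because $N_0(t)=\int_0^t(\rho(y^*-s)-\rho(y^*+s))\,ds>0$. If $y^*=\frac12$, it holds because $N_0=0$ and $H<G$ on $(\frac12,1]$. On $[y^*,\infty)$, the function $N$ is nonincreasing, since $G(y^*-t)=0$.

So $A$ first increases and then is nonincreasing. For all $s\in[\delta,\infty]$,

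$$
A(s)\ge\min\{A(\delta),A(\infty)\}\triangleq2c>0 .
$$

Define $A_k$ like $A$, with $N_k$ in place of $N$. Then $A_k\to A$ uniformly, so eventually $A_k\ge c$ on $[\delta,\infty]$. By (6), $A_k\ge0$ on $[\eta,\delta]$.

*Step 5: Returning to the profile.* Eventually $\epsilon<\eta$, so $v$ is positive and nonincreasing on $[\eta,\infty)$. For $\lambda>0$, the set $\{t\ge\eta:v(t)>\lambda\}$ is an interval $[\eta,s_\lambda)$, possibly empty or unbounded. We have $s_\lambda\ge\delta$ when $\lambda<v(\delta)$. By (6) and Fubini's theorem,

$$
\int_0^\infty JN_k\ge\int_\eta^\infty v(t)\,t^{-1-2a}N_k(t)\,dt=\int_0^\infty A_k(s_\lambda)\,d\lambda\ge c\,v(\delta).
$$

Now (5) gives $\Lambda(x)/k\ge v(\delta)(c-\epsilon\delta^{-1-2a})$. This is eventually positive, contradicting (4). ∎

**Proof of Theorem 4.3.** Take $\epsilon$ and $k_0$ from Lemma A.3, and put $\tau\triangleq\epsilon/2$. By enlarging $C$, we may assume $k\ge\max\{k_0,4/\tau\}$.

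Suppose that $\mathsf{ILD}(S)\ge\beta(a)+\gamma$. By Lemma A.3, $v(t)=t^{1+2a}J(t)$ increases somewhere in $[\epsilon,\infty)$. Since $\log v$ is concave in $\log t$, the function $v$ is nondecreasing on $(0,\epsilon]$. Integrating $J$ over $[\tau,\epsilon]$ and over $[t,\tau]$ gives

$$
F(\tau)\ge v(\tau)\,\frac{\tau^{-2a}-\epsilon^{-2a}}{2a},\qquad F(t)\le F(\tau)+v(\tau)\,\frac{t^{-2a}}{2a}\quad(t\le\tau).
$$

Hence $F(t)\le C_1t^{-2a}F(\tau)$ for all $t\in(0,1]$, where $C_1$ depends only on $a$ and $\gamma$. If $\mathsf{disp}(S)=0$, there is nothing to prove. Otherwise $r=1$ in (3), so

$$
C_1x_2^{-2a}F(\tau)\ge F(x_2)\ge\frac{\tau^2k^2}{40}F(\tau).
$$

Thus $\mathsf{disp}(S)\le x_2\le Ck^{-1/a}$, which is the first statement.

For the second, let $p\triangleq1-2a\in(-1,1)$, so that $F(t)=t^{-2a}$. Since $F(0)=\infty$ and every $P_n$ is finite, all gaps $g_n$ are positive. Inequality (3) with $t=1$ gives $x_2=O(k^{-1/a})$. Conversely, every gap satisfies

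$$
g_n^{-2a}\le P=\sum_\ell g_\ell P_\ell=\sum_{i<j}(x_j-x_i)^p .
$$

For $p\ge0$ the last sum is at most $k^2$. For $p<0$, the list $S$ minimizes this sum, and the equally spaced list gives $O(k^2)$ because $p>-1$. Hence $\mathsf{disp}(S)=\Theta(k^{-1/a})$.

Finally, we use the following classical theorem [16; 4, Chapter 4]. For $-1<p<1$, the empirical distributions of the $k$-point maximizers of the $p$-th power mean of distances on $[0,1]$ converge weakly to $\mathrm{Beta}(\frac{1-p}2,\frac{1-p}2)$. It gives $\mathsf{ILD}(S)\to\beta(a)$. ∎

**Proof of Theorem 5.1.** Let $t\triangleq\min\{\sigma,1\}$, and let $r$ be the multiplicity of each endpoint. If $tk<4$, then $r\ge1>tk/8$. Otherwise, (1) and rescaling give $F(t)/F(0)\ge F(\sigma)/F(0)>0.68$. Then (3) yields $r^2\ge0.68\,t^2k^2/40\ge(tk/8)^2$.

For the second statement, choose $a<1$ with $\beta(a)\le\frac13+\frac\gamma2$. Take $\epsilon$ and $k_0$ from Lemma A.3 for $a$ and $\gamma/2$. At bandwidth $1$, the function $t^{1+2a}J(t)$ is log-concave in $\log t$ and vanishes at infinity. It is therefore nonincreasing beyond some $t_a>0$. At bandwidth $\sigma$, it is nonincreasing beyond $\sigma t_a$.

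If $k\ge k_0$ and $\mathsf{ILD}(S)\ge\frac13+\gamma$, Lemma A.3 forces $\sigma>\epsilon/t_a$, and the first statement applies. Requiring $c\le1/k_0$ covers smaller $k$. ∎

**Proof of Theorem 5.2.** Write $\sigma=\sigma_k$ and $f(t)\triangleq1-\sqrt{1-e^{-t^2/2}}$. The binomial series gives $f(t)=\sum_{n\ge1}c_ne^{-nt^2/2}$ with $c_n>0$ and $\sum_n c_n=1$. So $\mathbf x\mapsto f(\|\mathbf x\|)$ is integrable and positive definite. Its Fourier transform $\hat f$, normalized to be unitary with frequency factor $2\pi$, is continuous and nonnegative. Moreover, $f'<0$ and $|f'(t)|=O(e^{-t})$ on $(0,\infty)$.

For probability measures, put

$$
I(\mu,\nu)\triangleq\iint f(\|\mathbf x-\mathbf y\|/\sigma)\,d\mu(\mathbf x)\,d\nu(\mathbf y),\qquad I(\mu)\triangleq I(\mu,\mu).
$$

Positive definiteness gives $2I(\mu,\nu)\le I(\mu)+I(\nu)$. Maximizing GILD is equivalent to minimizing $I$ over empirical measures of $k$-point lists.

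*Step 1: Near-optimality.* We show that the empirical measure $\mu$ of $S_k$ satisfies

$$
I(\mu)\le I(\nu)+\frac{1+\log k}{k}\qquad\text{for every probability measure }\nu\text{ on }K. \tag{7}
$$

It suffices to treat the greedy list. Let $\mu_\ell$ be the empirical measure of its first $\ell$ points, and let $E_\ell\triangleq\ell^2I(\mu_\ell)$. The next point does at least as well as a random point from $\nu$, so

$$
E_{\ell+1}\le E_\ell+1+2\ell\,I(\mu_\ell,\nu)\le\Bigl(1+\frac1\ell\Bigr)E_\ell+\ell\,I(\nu)+1 .
$$

Thus $\frac{E_{\ell+1}}{\ell+1}\le\frac{E_\ell}{\ell}+I(\nu)+\frac1{\ell+1}$. Summing from $E_1=1$ proves (7).

*Step 2: ILD.* Take $\nu$ uniform in (7). Since $\log k=o(k\sigma^m)$,

$$
\int\hat f(\sigma\xi)\,|\hat\mu(\xi)|^2\,d\xi=\sigma^{-m}I(\mu)\le\frac{\hat f(0)}{\operatorname{vol}K}+o(1).
$$

By Fatou's lemma and Plancherel's theorem, every weak subsequential limit of $\mu$ has a density whose square has integral at most $1/\operatorname{vol}K$. By Cauchy–Schwarz, the only such probability density on $K$ is the uniform one. So $\mu$ converges weakly to the uniform measure, which gives the limit of ILD.

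*Step 3: Dispersion.* Volume comparison gives $\mathrm{OPT}_{\mathsf{disp}}=\Theta(k^{-1/m})$. Suppose that $\mathsf{disp}(S_k)\ge\alpha k^{-1/m}$ along a subsequence, for some fixed $\alpha>0$. Below, positive constants $c,C$ depend only on $K$ and $\alpha$. We will contradict (7) by dilating the list.

By packing, a ball of radius $s\ge k^{-1/m}$ contains at most $Cks^m$ items. Note that $k^{-1/m}=o(\sigma)$. Partition $K$ into $O(\sigma^{-m})$ cells of diameter at most $\sigma$. By Cauchy–Schwarz, at least $ck^2\sigma^m$ ordered pairs lie within distance $\sigma$. For fixed $\theta>0$ and large $k$, at most $Ck^2(\theta\sigma)^m$ lie within distance $\theta\sigma$. For a small constant $\theta$, therefore, $\Omega(k^2\sigma^m)$ pairs have distance in $[\theta\sigma,\sigma]$.

Assume $\mathbf 0\in K$. Dilate the list by $1+\lambda$, where $\lambda\triangleq\tau\sigma$ and $\tau>0$ is a small constant chosen below. Let $\mu'$ be the resulting measure. No term of $I$ increases, and each pair just counted has its value of $f$ lowered by at least $\lambda\theta\min_{[\theta,2]}|f'|$. Hence

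$$
I(\mu')\le I(\mu)-c\lambda\sigma^m .
$$

An item that leaves $K$ started within distance $\lambda\operatorname{diam}K$ of the boundary. An $O(\lambda)$-neighborhood of the boundary of a convex body has volume $O(\lambda)$. Since $k^{-1/m}=o(\lambda)$, packing shows that there are at most $C\lambda k$ such items. Return them to their original positions, and let $\nu$ be the resulting measure on $K$.

Only pairs involving a returned item are affected. If such a pair had original distance $d$, its distances under $\mu'$ and $\nu$ both lie within $2\lambda\operatorname{diam}K\le\sigma$ of $d$, provided that $\tau$ is small. Its value of $f$ thus changes by at most $C\tau e^{-d/\sigma}$. Applying the packing bound to balls of radius $\sigma,2\sigma,\dots$ gives $\sum_je^{-d(i,j)/\sigma}\le Ck\sigma^m$ for every item $i$. Consequently,

$$
I(\nu)\le I(\mu')+C\tau\lambda\sigma^m\le I(\mu)-(c-C\tau)\,\tau\sigma^{m+1}.
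$$

Choose $\tau<c/(2C)$. This contradicts (7), because $\log k=o(k\sigma^{m+1})$.

*Step 4: Good lists exist.* Assume that $K$ contains the ball of radius $r_0$ about $\mathbf 0$. Shrink an ILD-optimal list by a factor $1-\eta$. By convexity, the ball of radius $\eta r_0$ about each shrunken point lies in $K$. For a small enough constant $c>0$, each such ball contains at least $k$ points of the lattice $c\eta k^{-1/m}\mathbb Z^m$. Move the items, one at a time, to distinct lattice points in their balls. The dispersion is then at least $c\eta k^{-1/m}$, and the ILD has fallen by $O(\eta)$. Taking $\eta$ small in terms of $\gamma$ completes the proof. ∎
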